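# On the Nyquist frequency of isotropic covariograms

Claude

*Autonomous unpublished manuscript*

Nonparametric estimators of an isotropic covariogram in $\mathbb R^d$ fit a positive mixture of Bessel waves to its values at discrete lags. We ask how far the frequencies, or nodes, of these waves must extend if the values of every valid covariogram are to be reproduced, lag zero included. For the lags $0,\delta,2\delta,\dots$ and $2\le d\le5$, the answer is exactly $2\pi/\delta$, twice the classical Nyquist frequency. For $d\ge6$ it is finite and strictly larger. For $d=2,3$ and a large number of equally spaced lags, no linear interpolation formula preserves validity, even for covariograms of finite range. For $d\ge2$ and $l$ arbitrary lags with gaps at least $\delta$, nodes up to $C_d\,l^{2/(d-1)}/\delta$ suffice, whereas on the line there is in general no finite bound. When equally spaced lags receive independent small perturbations with a smooth density, the sharp exponent of $l$ is $1/(d-1)$. For $d\ge2$, we also bound the oscillation of any valid fit between equally spaced lags.

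Keywords: Aliasing, Abel transform, nonnegative least squares, positive definiteness, Schoenberg's theorem.

## 1. Introduction

A covariogram is estimated at a discrete set of lags, but kriging requires a positive definite function in the continuum. Shapiro and Botha (1991) obtained such a function without a parametric model, by fitting a nonnegative combination of the Bessel waves in Schoenberg's (1938) representation. The frequencies of the waves, called nodes, must be supplied by the user. Too few nodes cannot fit the data. Many nodes, as used by Cherry, Banfield and Quimby (1996), can produce oscillations between the lags. Hall, Fisher and Hoffmann (1994) had already questioned the behavior of the method in the continuum.

Gorsich and Genton (2004) proposed zeros of Bessel functions as nodes. They proved that a valid covariogram of finite range then has nonnegative Fourier-Bessel coefficients. Their computations suggested that coefficients obtained by linear algebra from equally spaced samples are nonnegative as well. Later methods use splines (Huang, Hsing and Cressie 2011, Choi, Li and Wang 2013), Bernstein polynomials (Wang and Ghosh 2023), or grids of Gaussian scales (Siriwardana, Song, Bao and Berg 2026). To our knowledge, it has not been determined which nodes are needed to represent all valid data at a given set of lags.

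On the line, with spacing $\delta$, the answer is classical. Each frequency has an alias in $[0,\pi/\delta]$, and Herglotz's theorem describes the valid sequences. In higher dimensions a Bessel wave is not periodic in its frequency, so it is not evident that any bounded range of nodes suffices. Rudin's (1970) extension theorem concerns a full interval of lags, and sampling theorems such as those of Agrell and Csébfalvi (2017) assume a band limit from the start.

In this article, we show that a bounded range does suffice, and we find it exactly for equally spaced lags in dimensions two to five. In the plane and in space we identify the smallest sufficient set of nodes. This leads to a negative answer to the question of whether the nonnegativity constraints can be dropped. For randomly perturbed lags we find the sharp polynomial order of the range.

Section 2 defines the Nyquist frequency of a set of lags. Section 3 treats equally spaced lags. Section 4 draws the consequences for linear formulas and for the fit in the continuum. Section 5 treats irregular lags, and Section 6 concludes. All proofs are in the appendix.

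## 2. Covariograms at discrete lags

We call a continuous function $c$ *valid in $\mathbb R^d$* if $c(\|\mathbf h\|)$ is positive definite on $\mathbb R^d$. By Schoenberg's theorem, this means that

$$c(h)=\int_{[0,\infty)}\Omega_d(th)\,F(dt),\qquad \Omega_d(x)=\Gamma(d/2)(2/x)^{(d-2)/2}J_{(d-2)/2}(x),\tag{1}$$

for a finite positive measure $F$. We say that $c$ has its nodes in the support of $F$. For $d\ge2$, Poisson's integral gives

$$\Omega_d(sh)=\gamma_d\,s^{2-d}\int_0^\infty\cos(hu)f_s(u)\,du,\qquad f_s(u)=(s^2-u^2)^{(d-3)/2}\,\mathbf 1\{|u|<s\},\tag{2}$$

with $\gamma_d>0$. This is the turning bands relation of Matheron (1973).

Let $H$ be a finite or countable set of lags containing $0$. The *Nyquist frequency* $B_d(H)$ is the infimum of the numbers $B$ such that every valid covariogram agrees on $H$ with a valid covariogram whose nodes lie in $[0,B]$. Any fitting criterion that depends only on the values on $H$, such as weighted least squares, loses nothing when the nodes are confined to $[0,B_d(H)]$.

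The restrictions to $H$ of the functions (1), with $F$ a probability measure on $[0,B]$, form a convex set that is compact for pointwise convergence. Hence the infimum is attained when it is finite, and it is enough to represent the single waves $\Omega_d(T\,\cdot)$. By the separation theorem, $B_d(H)\le B$ if and only if every finite sum

$$q(t)=a_0+\sum_{i\ge1}a_i\,\Omega_d(h_it),\qquad h_i\in H\setminus\{0\},\tag{3}$$

that is nonnegative on $[0,B]$ is nonnegative on $[0,\infty)$. Nonnegative sums of this form also appear in the linear programming bounds of de Oliveira Filho and Vallentin (2010).

For $d\ge2$, a nugget effect is the pointwise limit of $\Omega_d(T\,\cdot)$ as $T\to\infty$. By compactness, allowing a nugget therefore does not change $B_d(H)$.

## 3. Node selection for equally spaced lags

Write $H_\delta=\{0,\delta,2\delta,\dots\}$, so that $B_1(H_\delta)=\pi/\delta$. Let $j_\nu$ be the first positive zero of $J_\nu$.

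**Theorem 1.** *For $2\le d\le5$,*
$$B_d(H_\delta)=2\pi/\delta.$$
*For $d\ge6$, we have $2\pi/\delta<j_{d/2}/\delta\le B_d(H_\delta)<\infty$.*

No smoothness, decay or range condition is imposed on the covariogram. In dual form, the planar case says that a sum $\sum_{k=0}^l a_kJ_0(kt)$ which is nonnegative on $[0,2\pi]$ is nonnegative for all $t$. The next theorem shows that the interval cannot be thinned out.

**Theorem 2.** *Let $2\le d\le4$ and $0\le T<2\pi/\delta$, with $T\ne\pi/\delta$ if $d=3$. The only covariogram valid in $\mathbb R^d$ that agrees with $\Omega_d(T\,\cdot)$ on $H_\delta$ is $\Omega_d(T\,\cdot)$ itself.*

The following example, with $d=3$ and $\delta=1$, illustrates both theorems. For all integers $k\ge0$,

$$\Omega_3(5\pi k/2)=\tfrac15\Omega_3(\pi k/2)+\tfrac45\Omega_3(\pi k),\qquad \Omega_3(3\pi k/2)=-\tfrac13\Omega_3(\pi k/2)+\tfrac43\Omega_3(\pi k).$$

The node $5\pi/2$ can be replaced by lower nodes. The attempt to replace $3\pi/2$ produces a negative coefficient, and by Theorem 2 every other attempt fails too. Thus a negative coefficient need not indicate invalid data. It may be the trace of a frequency between $\pi/\delta$ and $2\pi/\delta$.

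With $l$ lags, the largest node of Gorsich and Genton (2004) is the $l$th zero of $J_{(d-2)/2}$ divided by $l\delta$, which tends to $\pi/\delta$. Their nodes therefore cover half of the necessary range.

A universal choice for $2\le d\le5$ is $t_j=2\pi j/(n\delta)$, $j=0,\dots,n$. Split the mass given by Theorem 1 linearly between adjacent nodes and use $|\Omega_d''|\le1/d$. Every valid $c$ is then matched at lag $k\delta$, with nonnegative coefficients, to within $c(0)\pi^2k^2/(2dn^2)$.

In space, Theorem 1 gives an explicit analogue of Herglotz's theorem.

**Corollary 1.** *A sequence $(c_k)_{k\ge0}$ equals $(c(k\delta))_{k\ge0}$ for some $c$ valid in $\mathbb R^3$ if and only if*
$$c_k=p+\int_0^\pi\cos(ku)g(u)\,du,\qquad k\ge0,$$
*where $p\ge0$, the function $g$ is integrable and locally of bounded variation on $(0,\pi]$, and the positive variation of $g$ on $(0,\pi)$ is at most $g(\pi-)/2$.*

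## 4. Solving for the coefficients and the fit in the continuum

On the line, the discrete cosine transform maps the samples of any valid covariogram of range at most $l\delta$ linearly to a valid interpolant. The next theorem shows that this has no analogue in the plane or in space, whatever nodes are used.

**Theorem 3.** *Let $d=2$ or $3$. For all sufficiently large $l$, there are no functions $b_0,\dots,b_l$ on $[0,\infty)$ with the following property: for every $c$ valid in $\mathbb R^d$ and vanishing on $[l\delta,\infty)$, the function*
$$Lc(h)=\sum_{k=0}^l c(k\delta)\,b_k(h)$$
*is valid in $\mathbb R^d$ and agrees with $c$ at $0,\delta,\dots,l\delta$.*

This does not contradict the positivity theorem of Gorsich and Genton (2004), whose coefficients are integrals over all lags. It shows that such positivity cannot be transferred to an exact linear fit of the samples.

One may fear that nodes above $\pi/\delta$ bring back spurious oscillations. For $d\ge2$, validity alone limits their size, provided that lag zero is fitted.

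**Theorem 4.** *Let $d\ge2$, $m\ge1$ and $l\ge2m$. Let $c$ and $\tilde c$ be valid in $\mathbb R^d$, with $|\tilde c(k\delta)-c(k\delta)|\le\varepsilon$ for $k=0,\dots,l$. If $F$ is the measure of $c$ in (1), then*
$$\sup_{0\le h\le l\delta}|\tilde c(h)-c(h)|\le C_{d,m}\Big(\varepsilon+\int\min\{1,(t\delta)^{2m}\}\,F(dt)\Big).$$

The bound does not involve the nodes of $\tilde c$. For $m=1$, the integral is comparable to $c(0)-c(\delta)$. If $F((t,\infty))=O(t^{-s})$ with $0<s<2m$, it is $O(\delta^s)$. The theorem is false on the line, as $c=1$ and $\tilde c(h)=\cos(2\pi h/\delta)$ show.

## 5. Irregular lags

Irregular sampling is a classical remedy for aliasing on the line (Shapiro and Silverman 1960). Correspondingly, $B_1(H)=\infty$ as soon as $H$ contains positive lags $h,h'$ with irrational ratio. Indeed, by Kronecker's theorem $(\cos th,\cos th')$ comes arbitrarily close to $(1,-1)$, but never equals it, and compactness then rules out any finite $B$. In higher dimensions the Nyquist frequency is finite, although it can be much larger than for equally spaced lags.

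**Theorem 5.** *Let $d\ge2$ and $H=\{0=h_0<h_1<\dots<h_l\}$, $l\ge1$.*

*(a) If $h_i-h_{i-1}\ge\delta$ for all $i$, then $B_d(H)\le C_d\,l^{2/(d-1)}/\delta$.*

*(b) Let $h_i=(i+\xi_i)\delta$ for $i\ge1$. Suppose that the $\xi_i$ are independent, with a common density that is infinitely differentiable on $\mathbb R$ and vanishes outside $[-1/4,1/4]$. Then, as $l\to\infty$,*
$$\frac{\log(\delta B_d(H))}{\log l}\longrightarrow\frac1{d-1}\quad\text{in probability.}$$

In the plane, such perturbations of the lags therefore raise the necessary range of nodes from at most $2\pi/\delta$ to $l^{1+o(1)}/\delta$.

## 6. Conclusions

For equally spaced lags in the plane and in space, the range of nodes is now settled. The interval $[0,2\pi/\delta]$ represents all valid data, and none of its interior points can be spared, apart from $\pi/\delta$ when $d=3$. With many lags, exact valid interpolation cannot be done linearly, but every valid fit that includes lag zero is controlled in the continuum.

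Two quantities remain undetermined. One is the exact Nyquist frequency for $d\ge6$. The other is the worst-case exponent for separated irregular lags, which Theorem 5 places between $1/(d-1)$ and $2/(d-1)$.

## Appendix

By scaling, we take $\delta=1$. We write $\Omega=\Omega_d$, $\beta=(d-1)/2$ and $\varphi=\beta\pi/2$. Constants may depend on $d$, on orders of differentiation and on other fixed parameters, but never on $l$ or on the lags.

Hankel's expansion (Watson 1958, Chapter 7) gives $|\Omega^{(j)}(x)|\le C(1+x)^{-\beta}$ for $x\ge0$. For $x\ge1$ it gives

$$\Omega(x)=x^{-\beta}\operatorname{Re}\big(e^{ix}\sigma(x)\big),\quad \sigma(x)=\kappa e^{-i\varphi}\big(1+i\gamma/x+O(x^{-2})\big),\quad |\sigma^{(j)}(x)|\le Cx^{-j},\tag{4}$$

with $\kappa>0$ and $\gamma$ real.

We use two lemmas. The first is a form of the classical Abel inversion. For $g\ge0$, put
$$Ag(x)=\frac2\pi\int_x^\infty\frac{g(u)\,u\,du}{\sqrt{u^2-x^2}}.$$

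**Lemma 1.** *Let $g\ge0$ vanish on $(2\pi,\infty)$, with $\int ug(u)\,du<\infty$. If $Ag$ is finite and nonincreasing on $(0,2\pi)$, then*
$$g(u)=\int_{(u,2\pi]}(s^2-u^2)^{-1/2}\rho(ds)\quad\text{a.e.},$$
*where $\rho$ is the positive measure with $\rho((x,2\pi])=Ag(x)$ a.e. The condition on $Ag$ holds if $g$ is nonincreasing. It also holds if $g(u)=\psi(u)(\tau^2-u^2)^{-1/2}\mathbf 1\{u<\tau\}$ with $\psi\ge0$ nonincreasing.*

**Proof:** Let $g_1$ be the mixture defined by $\rho$. We have
$$\int_x^s\frac{u\,du}{\sqrt{(s^2-u^2)(u^2-x^2)}}=\frac\pi2 .$$
By Tonelli's theorem, $Ag_1=Ag$ a.e. and $AAg(y)=\frac2\pi\int_y^\infty ug(u)\,du$. The latter identity also holds for $g_1$, so $g_1=g$ a.e. The two sufficient conditions follow respectively from
$$Ag(x)=\frac2\pi\int_0^\infty g\big(\sqrt{x^2+y^2}\big)\,dy,\qquad Ag(x)=\frac2\pi\,\mathbf 1\{x<\tau\}\int_0^{\pi/2}\psi\big(\sqrt{x^2\cos^2\theta+\tau^2\sin^2\theta}\big)\,d\theta.\qquad\square$$

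The second lemma uses almost orthogonality of separated frequencies, in the manner of Ingham (1936). Fix a smooth $w\ge0$ supported in $(1,2)$ with $\int w=1$. For $R\ge2$, write
$$\langle f\rangle=\int f(Rs)w(s)\,ds,\qquad G_h(t)=(Rh)^\beta\Omega(ht).$$

**Lemma 2.** *Let $d\ge2$. There is $R_0\ge2$ such that the following holds for $R\ge R_0$. For $h\ge1/2$, the number $\langle G_h^2\rangle$ lies between two positive constants. If $0=h_0<\dots<h_l$ have gaps at least $1/2$ and $q=a_0+\sum_{i\ge1}b_iG_{h_i}$ is nonnegative on $[R,2R]$, then*
$$a_0\ge0,\qquad |b_i|\le Ca_0,\qquad \langle q\rangle\le2a_0,\qquad \langle qG_{h_i}\rangle=b_i\langle G_{h_i}^2\rangle+O(a_0R^{-M})$$
*for every fixed $M\ge2$.*

**Proof:** By (4), $G_h(Rs)=s^{-\beta}\operatorname{Re}(e^{iRhs}\sigma(Rhs))$. For $1\le s\le2$, the amplitude and each of its derivatives in $s$ are bounded uniformly in $R$ and $h$. Integration by parts gives, for $h\ne h'$,
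$$\langle G_h\rangle=O((Rh)^{-M}),\qquad \langle G_hG_{h'}\rangle=O((R|h-h'|)^{-M}),\qquad \langle G_h^2\rangle=\frac{\kappa^2}2\int s^{-2\beta}w\,ds+O(R^{-1}).$$

Let $b=\max|b_i|$. Summing over the separated lags, we obtain
$$\langle q\rangle=a_0+O(bR^{-M}),\qquad \langle qG_{h_i}\rangle=b_i\langle G_{h_i}^2\rangle+O\big((|a_0|+b)R^{-M}\big).$$
Since $q\ge0$ on $[R,2R]$, we have $|\langle qG_{h_i}\rangle|\le C\langle q\rangle$. Taking $M=2$ gives $b\le C|a_0|+CbR^{-2}$, so $b\le C|a_0|$ for large $R$. Then $0\le\langle q\rangle=a_0+O(|a_0|R^{-2})$ forces $a_0\ge0$, and all the assertions follow. $\square$

**Proof of Theorem 1:** Call an integrable function $g$ on $(0,\infty)$ *admissible* if $g=\int f_s\,\rho(ds)$ a.e. for a positive measure $\rho$ on $(0,2\pi]$. By (2), its cosine transform is then a valid covariogram with nodes in $[0,2\pi]$. Write $g\sim g'$ if the cosine transforms of $g$ and $g'$ agree at all integers. For the upper bound $2\pi$, it suffices to show that $f_T\sim g$ for an admissible $g$ whenever $T>2\pi$.

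*Upper bound for $d=2$.* Write $T=2\pi m+t$ with an integer $m\ge1$ and $0\le t<2\pi$. The intervals $(-2\pi,2\pi)+2\pi j$, $j\equiv m \pmod 2$, tile the line up to endpoints, and this set of indices is symmetric about $0$. Since $f_T$ is even,
$$f_T\sim g,\qquad g(u)=\mathbf 1_{(0,2\pi)}(u)\sum_{j\equiv m\ (\mathrm{mod}\ 2)}f_T(u+2\pi j).$$
Only the terms with $|j|\le m$ are nonzero. Put $e_a(u)=f_T(u+a)+f_T(u-a)$. Then $g$ is the sum of the functions $\bar e_a=e_a\mathbf 1_{(0,2\pi)}$ over $a=2\pi m,\,2\pi(m-2),\ldots\ge0$, with weight $1/2$ if $a=0$. By Lemma 1, it is enough to show that each $A\bar e_a$ is finite and nonincreasing.

The key identity is
$$Ae_a(x)=2\qquad\text{for }0<x<T-a.\tag{5}$$
To prove it, let $r_1<r_2<r_3<r_4$ be the points $a-T,\,-x,\,x,\,a+T$. Reflecting the term $f_T(u+a)$ gives
$$\frac\pi2Ae_a(x)=\int_{(r_1,r_2)\cup(r_3,r_4)}\frac{|u|\,du}{\prod_j|u-r_j|^{1/2}}.$$
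Consider $\Phi(z)=z/\prod_j\sqrt{z-r_j}$, with principal square roots. It is analytic off $[r_1,r_2]\cup[r_3,r_4]$, and $z\Phi(z)\to1$ at infinity. On both cuts, its boundary values from above and below are $-i$ and $+i$ times the integrand. Contracting a large circle onto the cuts shows that $2i$ times the integral equals $2\pi i$. This proves (5).

For $0<x<\min(T-a,2\pi)$, it follows that
$$A\bar e_a(x)=2-\frac2\pi\int_{2\pi}^\infty\frac{e_a(u)\,u\,du}{\sqrt{u^2-x^2}},$$
which is nonincreasing in $x$. This covers all of $(0,2\pi)$ unless $a=2\pi m$, in which case it covers $(0,t)$.

For $a=2\pi m$, write $\bar e_a=\ell+f_T(\cdot+a)$ on $(0,\infty)$, where $\ell(u)=f_T(u-a)\mathbf 1_{(0,2\pi)}(u)$. The function $\ell$ is nonincreasing, because $a\ge2\pi$ and $f_T$ increases on $(0,T)$. Hence $A\ell$ is finite, continuous and nonincreasing on $(0,\infty)$. The other summand is nonnegative and vanishes beyond $t$. Thus $A\bar e_a\ge A\ell$ on $(0,t)$ and $A\bar e_a=A\ell$ on $[t,2\pi)$. So $A\bar e_a$ is nonincreasing on all of $(0,2\pi)$, as required.

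*Upper bound for $d=3,4,5$.* Here we use
$$f_T\sim\sum_a f_T(u+a)\mathbf 1_{(0,2\pi)}(u),$$
where $a$ runs over the nonnegative multiples of $2\pi$ below $T$. For $d=3$, each term is the indicator of an interval $(0,s)$ with $s\le2\pi$, and is admissible.

Let $d=4$ or $5$. The function $1-u/\pi$ is odd about $\pi$, whereas $\cos(ku)$ is even about $\pi$. Hence $\mathbf 1_{(0,2\pi)}\sim g_0$, where $g_0(u)=(2-u/\pi)_+$. The term with index $a$ is therefore equivalent to $f_T(2\pi+a)g_0+\tilde g_a$, where
$$\tilde g_a(u)=\big(f_T(u+a)-f_T(2\pi+a)\big)\mathbf 1_{(0,2\pi)}(u).$$

Both $g_0$ and $\tilde g_a$ are absolutely continuous on $(0,\infty)$ and vanish on $[2\pi,\infty)$. The derivative of $f_s$ in dimension $d$ is $-(d-3)u$ times $f_s$ in dimension $d-2$. Such a function $g$ is therefore admissible if $-g'(u)/u$ is a positive mixture of the functions $f_s$, $s\le2\pi$, of dimension $d-2$. For $d=5$ it suffices that $-g'(u)/u$ be nonnegative and nonincreasing. For $d=4$ we use Lemma 1.

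The function $-g_0'(u)/u=\mathbf 1_{(0,2\pi)}(u)/(\pi u)$ is nonincreasing, which settles $g_0$ in both dimensions. Put $\tau=T-a$. For $0<u<\min(\tau,2\pi)$,
$$-\tilde g_a'(u)/u=(d-3)(1+a/u)\big((\tau-u)(\tau+2a+u)\big)^{(d-5)/2},$$
and the left side vanishes beyond this interval. For $d=5$ this function is nonincreasing. For $d=4$ it equals $\psi(u)(\tau^2-u^2)^{-1/2}$, where
$$\psi(u)=\Big(1+\frac au\Big)\sqrt{\frac{\tau+u}{\tau+2a+u}},\qquad \frac{\psi'(u)}{\psi(u)}=-\frac a{u(u+a)}+\frac a{(\tau+u)(\tau+2a+u)}\le0 .$$
Cutting $\psi$ off at $\min(\tau,2\pi)$ keeps it nonincreasing, so Lemma 1 applies.

*Lower bounds.* For $d=2,3,4$, the bound $B_d(H_1)\ge2\pi$ follows from Theorem 2, which is proved independently below.

Let $d=5$ and $\pi<B<T<2\pi$. Suppose that a covariogram with nodes in $[0,B]$ agrees with $\Omega(T\,\cdot)$ at the integers. Their spectral measures on the line then coincide after reduction modulo $2\pi$. On $(0,2\pi-B)$, the first measure is unchanged by this reduction, and by (2) its density is nonincreasing. The second has density proportional to $f_T(u)+f_T(u-2\pi)$ there. On $(2\pi-T,2\pi-B)$ this function has derivative $4\pi-4u>0$, a contradiction.

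For every $d$, we have $\Omega_d'(x)=-x\Omega_{d+2}(x)/d$, so $\Omega_d$ decreases strictly on $[0,j_{d/2}]$. The values of $\Omega_d(j_{d/2}\,\cdot)$ at lags $0$ and $1$ thus cannot be matched with nodes in $[0,B]$ if $B<j_{d/2}$. For $d\ge6$, we have $j_{d/2}\ge j_3=6.38\ldots>2\pi$.

*Finiteness for all $d\ge2$.* Let $q(t)=\sum_{k=0}^la_k\Omega(kt)$ be nonnegative on $[0,\max(2R_0,1+2\pi)]$. By Lemma 2, $a_0\ge0$ and the numbers $\alpha_k=a_kk^{-\beta}$, $k\ge1$, satisfy $|\alpha_k|\le Ca_0$. Put
$$P(t)=\sum_{k\ge1}\alpha_k\cos(kt-\varphi),\qquad S(t)=\sum_{k\ge1}\frac{\alpha_k}k\sin(kt-\varphi).$$
Both functions are $2\pi$-periodic with mean zero, and $S'=P$. By (4), for $t\ge1$,
$$t^\beta(q(t)-a_0)=\kappa P(t)-\kappa\gamma S(t)/t+O(a_0).\tag{6}$$

On $I=[1,1+2\pi]$, this gives $P\ge-C(a_0+|S|)$. Parseval's identity gives $\int_I|S|\le Ca_0$. As $P$ has mean zero, $\int_I|P|\le Ca_0$, and hence $\sup|S|\le Ca_0$. Therefore $P\ge-Ca_0$ on $I$, and by periodicity everywhere. Now (6) gives $q(t)\ge a_0(1-Ct^{-\beta})$ for all $t\ge1$, with $C$ independent of $l$. The criterion (3) completes the proof. $\square$

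**Proof of Theorem 2:** Let $F$ be the measure of a valid covariogram that agrees with $\Omega(T\,\cdot)$ at the integers. Lag zero shows that $F$ has mass one. If $T=0$, then $F$ is concentrated at $0$, because $\Omega(s)<1$ for $s>0$. Let $0<T<2\pi$, and define
$$m_N(s)=\frac1N\sum_k w(k/N)\,k^\beta\,\Omega(sk)\,e^{-iTk}.$$

Put $s_0=\frac12\min(T,2\pi-T)$. For $s\ge s_0$, the functions $m_N$ are uniformly bounded. For $s<s_0$, the number $\Omega(sk)$ is an average of $e^{iuk}$ over $|u|\le s_0$. There $u-T$ stays away from $2\pi\mathbb Z$, so repeated summation by parts shows that $m_N(s)\to0$ uniformly. For each $s>0$, (4) gives
$$m_N(s)\to\tfrac\kappa2s^{-\beta}\big(e^{-i\varphi}\mathbf 1\{s\equiv T\}+e^{i\varphi}\mathbf 1\{s\equiv-T\}\big),$$
where the congruences are modulo $2\pi$.

By hypothesis, $\int m_N\,dF=m_N(T)$. Put $U_\pm=\sum_{s\equiv\pm T}s^{-\beta}F(\{s\})$. If $T\ne\pi$, dominated convergence yields
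$$U_++e^{2i\varphi}U_-=T^{-\beta}.$$
For $d=2,3,4$, the real part of $e^{2i\varphi}$ is nonpositive, so $U_+\ge T^{-\beta}$. If $T=\pi$ and $d\ne3$, the limit reads $U_+\cos\varphi=T^{-\beta}\cos\varphi$ with $\cos\varphi\ne0$, and again $U_+\ge T^{-\beta}$. Since $T$ is the smallest positive number in its residue class and $F$ has mass one, $F$ is concentrated at $T$. $\square$

**Proof of Corollary 1:** By Theorem 1, we may take the nodes in $[0,2\pi]$. The node $0$ gives the constant $p$. Fold the indicators in (2) onto $(0,\pi)$. A node $s\in(0,\pi]$ contributes a positive multiple of $\mathbf 1_{(0,s)}$ to $g$. A node $2\pi-s$, $0\le s<\pi$, contributes a positive multiple of $1+\mathbf 1_{(s,\pi)}$. Each of these functions satisfies the stated inequality, and so do their mixtures.

Conversely, let $V(u)$ be the positive variation of $g$ on $(0,u)$. Then $V(\pi)+V(u)$ is a mixture of functions of the second kind. The remainder $g(u)-V(\pi)-V(u)$ is nonincreasing, with limit $g(\pi-)-2V(\pi)\ge0$ at $\pi$. It is therefore a mixture of functions of the first kind. $\square$

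**Proof of Theorem 3:** On $(0,2\pi)$, take $g_1(u)=1-u/(2\pi)$ and $g_2(u)=\cos^2(u/4)$, and set
$$c_i(h)=\frac1\pi\int_0^{2\pi}\cos(hu)g_i(u)\,du .$$
Each $g_i$ decreases continuously to zero. By (2), and by Lemma 1 when $d=2$, the function $c_i$ is valid and its measure $F_i$ is atomless and carried by $[0,2\pi]$. Since $g_i(u)+g_i(2\pi-u)=1$, both functions take the values $1,0,0,\dots$ at the integers. However, $c_1\ne c_2$.

Suppose that rules $L_l$ exist for infinitely many $l$. Let $v_l(h)=v(h/l)$, where $v$ is the spherical covariogram with sill and range one. Products of valid covariograms are valid, so $L_l$ applies to $v_l\,\Omega(T\,\cdot)$.

Fix $T\in(0,2\pi)$, $T\ne\pi$. The measures of the functions $L_l(v_l\,\Omega(T\,\cdot))$ are probability measures. Consider a weak limit point on $[0,\infty]$, with mass $\theta$ at infinity and restriction $F$ to $[0,\infty)$. Since $v_l(k)\to1$ for each $k$, the measure $F+\theta F_1$ reproduces $\Omega(T\,\cdot)$ at all integers. By Theorem 2, $\theta=0$ and $F$ is concentrated at $T$. Thus $L_l(v_l\,\Omega(T\,\cdot))(h)\to\Omega(Th)$ for every $h$.

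These values are bounded by one. Linearity and bounded convergence give
$$L_l(v_lc_i)(h)=\int L_l\big(v_l\,\Omega(T\,\cdot)\big)(h)\,F_i(dT)\to c_i(h).$$
But $v_lc_1$ and $v_lc_2$ have the same samples, so the left side does not depend on $i$. This contradicts $c_1\ne c_2$. $\square$

**Proof of Theorem 4:** Write $E(F)=\int\min(1,t^{2m})\,F(dt)$, and let $\tilde F$ be the measure of $\tilde c$. Let $U$ be one coordinate of a uniform random point on the unit sphere of $\mathbb R^d$. The function
$$q(t)=\mathbb E(2-2\cos tU)^m$$
is a linear combination of $\Omega(kt)$, $0\le k\le m$. Because $d\ge2$, it is positive for $t>0$ and tends to $\binom{2m}m$ at infinity. It is of exact order $t^{2m}$ at the origin. Hence $q(t)$ is comparable to $\min(1,t^{2m})$, and
$$E(\tilde F)\le C\int q\,d\tilde F\le C\int q\,dF+C\varepsilon\le C\big(E(F)+\varepsilon\big).$$

Given $h\in[0,l]$, choose $2m$ consecutive integers in $[0,l]$ whose convex hull contains $h$. Let $\Pi$ be polynomial interpolation at these integers, evaluated at $h$. Its weights are bounded, and the Lagrange remainder gives
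$$|\Omega(th)-\Pi\,\Omega(t\,\cdot)|\le C\min(1,t^{2m}).$$
Thus $|c(h)-\Pi c|\le CE(F)$ and $|\tilde c(h)-\Pi\tilde c|\le CE(\tilde F)$. Since $|\Pi(\tilde c-c)|\le C\varepsilon$, the theorem follows. $\square$

**Proof of Theorem 5:** *Part (a).* Let the sum (3) be nonnegative on $[R_0,2R_0]$. Lemma 2 gives $a_0\ge0$ and $|a_i|\le Ca_0h_i^\beta$. Therefore $|q(t)-a_0|\le Ca_0lt^{-\beta}$, and
$$q(t)\ge0\quad\text{for }t\ge T_2:=Cl^{1/\beta}.\tag{7}$$
The criterion (3) proves (a). The bound (7) also holds for the lags in (b), whose gaps are at least $1/2$.

*Part (b).* Fix a small $\varepsilon>0$. We use Hoeffding's (1963) inequality in the following form: a sum of at most $l$ independent terms, each bounded by $K$ in absolute value, is within $K\sqrt l\log l$ of its mean, except with probability $2\exp(-\frac12\log^2l)$. The sums below depend on one or two parameters. The ranges of these parameters and the first derivatives of the sums are bounded by powers of $l$. A union bound over a net of polynomial size therefore makes our estimates uniform in the parameters, with probability tending to one.

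*Upper bound.* Take $R=l^\varepsilon$ and $T_1=l^{1/(2\beta)+2\varepsilon}$. For $T_1\le t\le T_2$ and $R\le s\le2R$, put
$$K_t(s)=\sum_{i=1}^l\frac{G_{h_i}(t)\,G_{h_i}(s)}{\langle G_{h_i}^2\rangle}.$$
The terms are independent and bounded by $C(R/t)^\beta\le Cl^{-1/2-\varepsilon\beta}$.

To estimate the mean of a term, write $G_h(t)=(R/t)^\beta\operatorname{Re}(e^{ith}\sigma(th))$ and integrate by parts in $h$ against $e^{ith}$. The other factors, including the density of $h_i$, have $j$th derivatives in $h$ of size $O(R^j)$. The mean is therefore $O((R/t)^M)$ for every $M$. Consequently $\sup_{t,s}|K_t(s)|\le1/4$ with probability tending to one.

On this event, let $q=a_0+\sum b_iG_{h_i}$ be nonnegative on $[0,T_1]$. This interval contains $[R,2R]$ and $[R_0,2R_0]$ for large $l$. Lemma 2, with $\varepsilon M\ge2$, gives
$$\langle qK_t\rangle=\sum_ib_iG_{h_i}(t)+O(a_0lR^{-M})=q(t)-a_0+O(a_0/l).$$
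On the other hand, $|\langle qK_t\rangle|\le\langle q\rangle/4\le a_0/2$. Thus $q\ge0$ on $[T_1,T_2]$ for large $l$, and by (7) also beyond $T_2$. Hence $B_d(H)\le T_1$.

*Lower bound.* Take $T=l^{1/(2\beta)-\varepsilon}$, $T_0=T^{1-\varepsilon}$ and $r=\lceil\beta\rceil$. Divide the positive lags into $\lfloor l/(r+1)\rfloor$ disjoint blocks of $r+1$ consecutive lags, discarding any remainder. For a block $x_0<\dots<x_r$, let
$$\Lambda f=f(x_0)+\sum_{j=1}^r\lambda_jf(x_j)$$
be the divided difference of order $r$, normalized so that $f(x_0)$ has coefficient one. The $\lambda_j$ and their derivatives in $x_0$ are bounded, since the gaps lie in $[1/2,3/2]$. Define
$$X(t)=\operatorname{Re}\big(e^{iTx_0}\sigma(Tx_0)\big)\,x_0^\beta\,\Lambda[\Omega(t\,\cdot)].$$
Different blocks give independent functions $X$.

For $t\ge1$, we have $|X(t)|\le Ct^{-\beta}$. For $0<t\le1$, the mean value theorem for divided differences gives $|X(t)|\le Cx_0^\beta t^r(tx_0)^{-\beta}\le C$. Also $X(0)=0$. So $X$ is uniformly bounded.

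For $t\le T_0$, integrate by parts in $x_0$ against $e^{iTx_0}$, with the other lags fixed. This gives $\mathbb EX(t)=O(l^\beta(T_0/T)^M)=O(1/l)$ for large $M$.

At $t=T$, the term of $\Lambda$ at $x_0$ contributes $T^{-\beta}\big(\operatorname{Re}(e^{iTx_0}\sigma(Tx_0))\big)^2$. Its mean is $T^{-\beta}(\kappa^2/2+O(1/T))$. Each other term has mean $O(T^{-\beta-1})$, by one integration by parts in $x_0$ and the bound $|\Omega(Tx_j)|\le C(Tx_0)^{-\beta}$.

Let $Y$ be the sum of the functions $X$ over all blocks. Since $lT^{-\beta}=l^{1/2+\varepsilon\beta}$, with probability tending to one we have
$$\sup_{0\le t\le T_0}|Y(t)|\le C\sqrt l\log l,\qquad Y(T)\ge C^{-1}l^{1/2+\varepsilon\beta}.$$
The function $q=C\sqrt l\log l-Y$ has the form (3). It is nonnegative on $[0,T_0]$ and, for large $l$, negative at $T$. Hence $B_d(H)\ge T_0$.

Since $\varepsilon$ is arbitrarily small and $2\beta=d-1$, the two bounds prove (b). $\square$
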